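\documentclass[11pt,twoside]{article}
\usepackage[a4paper,hmargin=1.2in,vmargin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}

\title{The Sample Complexity of Risk Budgeting Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

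\begin{document}
\maketitle

\begin{abstract}
A risk budgeting portfolio is computed from finitely many scenarios, but its risk contributions are meant to match the budgets under the true law of the returns. We determine how many scenarios this requires for Expected Shortfall. With $N$ scenarios and $p\in[2,\infty]$ moments, the minimax $\ell_1$ distance between true risk shares and budgets is of order $\kappa N^{-(p-1)/(2p)}$, up to a factor $\log^2N$. Here $\kappa$ compares the stand-alone risks of the assets with their marginal risks at the solution. The number of assets does not enter, and the only regularity assumption is that portfolio losses have no atoms. The rate is attained by an algorithm that solves $O(\log N)$ convex programs. The same upper bound holds for mean absolute deviation and for finite mixtures of Expected Shortfalls, and a dimension-free polynomial rate holds for every spectral risk measure with bounded spectrum. In contrast, sample average approximation admits no dimension-free guarantee.

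\paragraph{Keywords:} Risk budgeting, Expected Shortfall, spectral risk measures, minimax rates, stochastic optimization.
\paragraph{MSC:} 91G10, 91G70, 62C20, 90C15.
\end{abstract}

\section{Introduction}

Estimation error has been a central difficulty of portfolio construction since Markowitz \cite{Mar52}. It is especially severe for tail risk measures, and when the number of assets is comparable to the number of observations \cite{CKP18}. Risk budgeting \cite{MRT10,Ron13} is a popular response. The investor prescribes the share of total risk that each asset should carry, and holds the long-only portfolio with those shares. The method has a reputation for robustness. It is therefore natural to ask how much data is needed before the prescribed shares are actually delivered.

Existence and uniqueness of the portfolio are known for general positively homogeneous and sub-additive risk measures \cite{CFG24}. For Expected Shortfall (ES), it can be computed by sample average approximation (SAA) \cite{CPT23} or by stochastic gradient descent \cite{CFG24}, and statistical inference is studied in \cite{APTZ}. Our starting point is the work of Arnaiz Iglesias, Cetingoz and Frikha \cite{ACF24}. They prove almost sure convergence of a tamed stochastic mirror descent, and bound its objective gap in terms of the dimension and of the smallest coordinate visited by the iterates. Their experiments remain accurate with hundreds of assets, which suggests that the dimension may be irrelevant.

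A bound on the objective gap does not, however, say that the budgets are met. The risk budgeting equations concern the \emph{gradient} of the risk, and the gradient of ES can change by a constant between arbitrarily close portfolios (Remark~\ref{rem:jump}). Stochastic optimization offers three kinds of guarantee on such gradients. Uniform convergence over half-spaces gives an error of order $\sqrt{d/N}$, up to a logarithm, with $d$ variables and $N$ observations \cite{Duc25}. Recursive regularization \cite{AZ18,FSSSSW19} removes the dimension, but its sample size grows with the logarithm of the Lipschitz constant of the gradient. For ES this constant involves the density of the loss at its Value-at-Risk, and may be infinite. Finally, without smoothness one can find a point that is \emph{close to} a point with small gradient \cite{DD18a,DD18b}. This leaves the risk contributions of the portfolio that is held uncontrolled.

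We show that neither dimension nor smoothness is an obstacle. Let $\cE(u)$ be the $\ell_1$ distance between the true ES shares of the portfolio $u$ and the budgets. If the returns have $p$ moments and portfolio losses have no atoms, our algorithm returns a long-only portfolio $\hat u$ such that, with probability at least $1-\delta$,
\[
\cE(\hat u)\wedge1\le C\,\kappa\,\log^2(N/\delta)\,N^{-\frac{p-1}{2p}}
\]
(Theorem~\ref{thm:main}). The constant $C$ is universal. The quantity $\kappa$, defined in \eqref{eq:kappa}, depends only on the marginal risks at the solution and on the sizes of the assets, and the algorithm does not need to know it. No estimator improves on the order $\kappa N^{-(p-1)/(2p)}$, even with two assets (Theorem~\ref{thm:lower}). SAA, on the other hand, can miss the budgets by a constant for every $N$, with bounded returns and $\kappa\le6$ (Proposition~\ref{prop:saa}). We know of no earlier dimension-free or minimax result for the risk contributions of an estimated portfolio.

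The main difficulty is that an empirical minimizer places many scenarios exactly at its Value-at-Risk. It meets the budgets in sample by counting these scenarios fractionally in the tail, whereas a new scenario is either in the tail or not. We correct the discrepancy with a random linear term, whose law is obtained by deconvolving a uniform law from a Gaussian one.

Several ingredients have precedents. Gibbs, Cherian and Cand\`es compare the dual variables of quantile regression with a uniform random variable in \cite{GCC25a}. In \cite{GCC25b} they relate these variables to leave-one-out signs, and obtain asymptotic corrections of the coverage bias found in \cite{BMWX21}. Lemma~\ref{lem:signs} adapts the fact that the outmap of a unique sink orientation of the cube is a bijection \cite{SW01}. Random linear terms are used in private learning \cite{CMS11}. Our localization stage is the recursive regularization of \cite{AZ18,FSSSSW19}.

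Section~\ref{sec:rb} states the problem and the assumptions. Section~\ref{sec:algo} presents the perturbation, the algorithm and the upper bound, followed by examples. Section~\ref{sec:lower} contains the lower bounds. The longer proofs are in Appendix~\ref{sec:app}.

\medskip
\noindent\textbf{Notations:} $\Delta_d$ is the simplex of $\R^d$ and $\Delta_d^{>0}$ its relative interior. We write $y\cdot x=\sum_iy_ix_i$ and $1/t=(1/t_i)_i$; inequalities between vectors hold coordinatewise. In a Euclidean space, $a\otimes a$ is the operator $v\mapsto\langle a,v\rangle a$. Gradients and covariances refer to the inner product of that space. We set $\sgn0=0$. The letter $C$ denotes universal constants, whose values may change.

\section{The Risk Budgeting Problem}\label{sec:rb}

Let $X\in\R^d$ be the vector of asset returns and $b\in\Delta_d^{>0}$ the vector of budgets. We consider risk measures of the form
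\begin{equation}\label{eq:rho}
\rho(Z)=\int_0^1\psi(\alpha)\,\VaR_\alpha(Z)\,d\alpha,\qquad \psi:(0,1)\to[-\beta,1-\beta]\ \text{ nondecreasing},
\end{equation}
where $\beta\in[0,1]$ and $\VaR_\alpha$ is the $\alpha$-quantile. They are positively homogeneous and sub-additive. Multiplying $\rho$ by a positive constant does not change risk shares, so \eqref{eq:rho} covers every spectral risk measure \cite{Ace02} with bounded spectrum. For instance, $\psi=\one_{(\alpha,1)}$ gives $(1-\alpha)\ES_\alpha$.

Put $r_\rho(y)=\rho(-y\cdot X)$. The following assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] For every $y>0$, the law of $y\cdot X$ has no atom.
\item[(A2)] $\|X_i\|_{L^p}\le s_i$ for all $i$, with known $p\in[2,\infty]$ and $s_1,\dots,s_d>0$.
\item[(A3)] $r_\rho(u)>0$ for every $u\in\Delta_d$.
\end{enumerate}
For $y>0$, let $U_y$ be the distribution function of $-y\cdot X$ evaluated at $-y\cdot X$. By (A1), $U_y$ is uniform on $(0,1)$, and
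\begin{equation}\label{eq:grad}
\nabla r_\rho(y)=\E[-X\psi(U_y)].
\end{equation}
Indeed, the rearrangement inequality shows that the right-hand side is a subgradient. It is continuous in $y$, because $U_y$ is continuous in probability and $\psi$ is continuous almost everywhere. Hence $r_\rho$ is continuously differentiable on the open orthant.

The share of asset $i$ in the risk of $u\in\Delta_d^{>0}$ is $u_i\partial_ir_\rho(u)/r_\rho(u)$. The shares sum to one by Euler's identity. We measure the quality of a portfolio by its \emph{budget error}
\[
\cE(u)=\sum_{i=1}^d\Big|\frac{u_i\,\partial_ir_\rho(u)}{r_\rho(u)}-b_i\Big|,
\]
always computed under the true law of $X$. Thus $\cE(u)/2$ is the largest amount by which any group of assets misses its total budget.

\begin{theorem}[{\cite[Theorems 1 and 2]{CFG24}}]\label{thm:exist}
The function $\Gamma(y)=r_\rho(y)-\sum_ib_i\log y_i$ has a unique minimizer $y^\star>0$, and $y_i^\star\partial_ir_\rho(y^\star)=b_i$ for all $i$. The portfolio $u^\star=y^\star/\sum_iy_i^\star$ is the only element of $\Delta_d^{>0}$ with zero budget error.
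\end{theorem}

Our bounds involve the two quantities
\begin{equation}\label{eq:kappa}
\kappa=\Big(\sum_{i=1}^db_i\,\frac{s_i^2}{\partial_ir_\rho(u^\star)^2}\Big)^{1/2},\qquad \gamma=\frac12\Big(1-\frac1p\Big)\in\Big[\frac14,\frac12\Big].
\end{equation}
By \eqref{eq:grad}, $|\partial_ir_\rho|\le s_i$, so $\kappa\ge1$.

\begin{remark}\label{rem:jump}
Take $\ES_{1/2}$, equal budgets, and two assets with losses $1+\phi/4$ and $1-\phi/4$, where $\phi$ is a fair sign. Add small i.i.d.\ uniform noises, so that (A1) holds. Then $u^\star=(1/2,1/2)$. For any fixed $u$ with $u_1>1/2$, the share of the first asset tends to $5u_1/(5u_1+3u_2)>5/8$ as the noise vanishes. Hence no bound on the error in the weights, or on the gap in $\Gamma$, controls $\cE$ uniformly under (A1)--(A3).
\end{remark}

\section{Perturbed Empirical Minimization}\label{sec:algo}

\subsection{Removing the in-sample bias of the gradient}\label{sec:core}

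We first isolate the step that deals with the lack of smoothness. Let $\cV$ be a Euclidean space, and let $\Psi:\cV\to(-\infty,\infty]$ be proper, lower semicontinuous and strongly convex. Let $z(v)=\langle a,v\rangle+c$ be a random affine function such that
\begin{equation}\label{eq:coreass}
\|a\|\le K\ \text{ a.s.},\qquad \P(z(v)=0)=0\ \text{ whenever }\Psi(v)<\infty.
\end{equation}
Put $H(v)=\frac12\E[a\sgn z(v)]$. From independent copies $z_1,\dots,z_{2n}$ of $z$, we want to solve approximately $-H(v)\in\partial\Psi(v)$. This is the optimality condition for $\Psi+\frac12\E|z|$.

The perturbation is built from the following law.

\begin{lemma}\label{lem:deconv}
For $\tau\ge1$ there is an explicit law $\nu_\tau$ on $\R$ with the following property. If $D\sim\nu_\tau$ and $W$ is independent and uniform on $(-\frac12,\frac12)$, then the total variation distance between the law of $D+W$ and $\mathcal N(0,\tau^2)$ is at most $2e^{-2\pi^2\tau^2}$.
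\end{lemma}

\begin{proof}
Let $\varphi$ be the density of $\mathcal N(0,\tau^2)$. By Poisson summation,
\[
\vartheta(x):=\sum_{j\in\mathbb Z}\varphi(x+j)=1+2\sum_{j\ge1}e^{-2\pi^2j^2\tau^2}\cos(2\pi jx).
\]
On $(-\infty,0)$, the function $\sum_{j\ge0}\varphi(x-\frac12-j)$ increases from $0$ to $\vartheta(\frac12)/2\le\frac12$. Let $\nu_\tau$ be the symmetric law having this distribution function on $(-\infty,0)$, with the remaining mass at $0$. The density of $D+W$ at $x$ is $\nu_\tau((x-\frac12,x+\frac12))$. It equals $\varphi(x)$ for $|x|>\frac12$, by telescoping, and $\varphi(x)+1-\vartheta(x)$ for $|x|<\frac12$. The distance is therefore at most $\frac12\sup|1-\vartheta|\le2e^{-2\pi^2\tau^2}$.
\end{proof}

Fix $\tau\ge1$ and a positive semidefinite operator $Q$ on $\cV$. Choose $I\subset\{1,\dots,2n\}$ uniformly at random, and discard the observations outside $I$. If $Q_I=Q-\tau^2\sum_{l\in I}a_l\otimes a_l$ is positive semidefinite, draw independently $D_l\sim\nu_\tau$ for $l\in I$ and $\zeta_I\sim\mathcal N(0,Q_I)$, and set $\zeta=\zeta_I+\sum_{l\in I}D_la_l$. Otherwise set $\zeta=0$. Finally, let
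\begin{equation}\label{eq:pem}
\hat v=\argmin_{v\in\cV}\Big\{n\Psi(v)+\frac12\sum_{l\in I}|z_l(v)|+\langle\zeta,v\rangle\Big\}.
\end{equation}

\begin{proposition}\label{prop:core}
Assume \eqref{eq:coreass}. For every $\Lambda\ge1$,
\[
\dist\big(-H(\hat v),\partial\Psi(\hat v)\big)\le\frac{C\sqrt\Lambda}{n}\Big(K\sqrt n+\sqrt{\tr Q}\Big),
\]
except on an event of probability at most
$12e^{-\Lambda}+4ne^{-2\pi^2\tau^2}+\P\big(\tau^2\sum_{l\le2n}a_l\otimes a_l\not\preceq Q\big)$.
\end{proposition}

The proof is given in Appendix~\ref{app:core}. The Gaussian part of $\zeta$ allows us to act as if each discarded observation entered the objective through a linear term $W_lz_l$, with $W_l$ uniform. Kept and discarded observations can then be compared by a deterministic lemma.

To state it, fix a proper, lower semicontinuous, strongly convex $\Phi$, affine functions $z_l=\langle a_l,\cdot\rangle+c_l$ and numbers $W_l\in(-\frac12,\frac12)$, for $l\le2n$. For each set $I$, let
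\begin{equation}\label{eq:ideal}
v^I=\argmin_v\Big\{\Phi(v)+\frac12\sum_{l\in I}|z_l(v)|+\sum_{l\notin I}W_lz_l(v)\Big\}.
\end{equation}
By optimality, there are multipliers with $-\sum_l\lambda_l^Ia_l\in\partial\Phi(v^I)$, where $\lambda_l^I\in\frac12\partial|\cdot|(z_l(v^I))$ for $l\in I$ and $\lambda_l^I=W_l$ for $l\notin I$. We take the vector of multipliers of least norm. Define
\[
\sigma_l(I)=\sgn(\lambda_l^I-W_l)\ \text{ for }l\in I,\qquad \sigma_l(I)=-\sgn z_l(v^I)\ \text{ for }l\notin I.
\]
Call $I$ \emph{regular} if none of these signs is zero.

\begin{lemma}\label{lem:signs}
The map $I\mapsto\sigma(I)\in\{-1,1\}^{2n}$ is injective on regular sets.
\end{lemma}

\begin{proof}
Let $I\ne I'$ be regular with $\sigma(I)=\sigma(I')$. Monotonicity of $\partial\Phi$ gives
\[
\sum_{l=1}^{2n}\big(\lambda_l^I-\lambda_l^{I'}\big)\big(z_l(v^I)-z_l(v^{I'})\big)\le0.
\]
The terms with $l\in I\cap I'$ are nonnegative, and those with $l\notin I\cup I'$ vanish. Let $l\in I\setminus I'$ have common sign $+1$. Then $\lambda_l^I>W_l=\lambda_l^{I'}$ and $z_l(v^{I'})<0$. Moreover $\lambda_l^I>-\frac12$, so $z_l(v^I)\ge0$. The $l$-th term is thus strictly positive. The sign $-1$ and the case $l\in I'\setminus I$ are symmetric. Since $I\ne I'$, the sum is strictly positive, a contradiction.
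\end{proof}

\subsection{The risk budgeting algorithm}

\subsubsection{Stochastic framework}\label{sec:frame}

Choose a step spectrum
\[
\psi_0=-\beta+\sum_{j=1}^k\omega_j\one_{(\alpha_j,1)},\qquad \omega\in\Delta_k^{>0},\quad \alpha_j\in(0,1),
\]
and put $m=1/\min_j\omega_j$ and $e_\psi=\|\psi-\psi_0\|_{L^2(0,1)}$. For ES one takes $\psi_0=\psi$, so that $k=m=1$ and $e_\psi=0$. For a batch size $n\ge m$, let
\[
R=(n/m)^{1/(2p)},\qquad K=R\sqrt{2m},\qquad \epsilon=(m/n)^\gamma=K/\sqrt{2n}.
\]
We equip $\R^d\times\R^k$, whose points are written $w=(t,\xi)$, with the inner product
\[
\langle w,w'\rangle=\sum_{i=1}^db_it_it_i'+\sum_{j=1}^k\omega_j\xi_j\xi_j'.
\]
Each factor carries the induced inner product. The normalized losses are $x_i=-X_i/s_i$. A vector $t>0$ represents the position $y_i=b_it_i/s_i$, whose loss is $\langle t,x\rangle$. We denote by $u(t)\in\Delta_d^{>0}$ the corresponding portfolio.

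Let $\chi=\one\{\|x\|\le R\}$, and let $J$ be independent of $X$ with $\P(J=j)=\omega_j$. With $(\mathbf e_j)$ the canonical basis of $\R^k$, define
\[
A=\chi\,\big(x,\,-R\,\mathbf e_J/\omega_J\big),\qquad B=\big(-\beta\chi x,\ R(1-\alpha_j)_{j\le k}\big).
\]
Both vectors have norm at most $K$. The function
\[
f(w)=\E\big[\langle A,w\rangle_++\langle B,w\rangle\big]
\]
is a truncated Rockafellar--Uryasev objective \cite{RU00}. Since $\langle A,w\rangle=\chi(\langle t,x\rangle-R\xi_J)$, assumption (A1) makes $f$ differentiable on $\{t>0\}$, with $\nabla f(w)=\E[A\one\{\langle A,w\rangle>0\}+B]$. We set
\[
G(w)=\nabla f(w)-(1/t,0),\qquad \cD=\{w:\ t_i\ge1\text{ for all }i\}.
\]
Thus $G$ is the gradient of $f(w)-\sum_ib_i\log t_i$. The next result, proved in Appendix~\ref{app:frame}, reduces risk budgeting to making $G$ small at a point of moderate norm.

\begin{proposition}\label{prop:frame}
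\leavevmode
\begin{enumerate}[(i)]
\item If $w\in\cD$ and $t_i=1$, then $G_i(w)\le0$.
\item There is $w^\star\in\cD$ with $\|w^\star\|\le\sqrt2\,\kappa$ and $\|G(w^\star)\|\le e_\psi+4\epsilon$.
\item If $t>0$, then $\cE(u(t))\wedge1\le4\|t\|\,\big(e_\psi+2\epsilon+2\|G(w)\|\big)$.
\end{enumerate}
\end{proposition}

\subsubsection{The algorithm and its error}

Proposition~\ref{prop:core} cannot be applied directly, because an admissible $Q$ may have a trace that grows with $d$. We therefore apply it on a subspace of dimension at most $n$, outside which the gradient hardly varies. Moving in this subspace could make some weights negative, so we first localize the problem to a very small ball.

We observe $N$ independent copies of $X$, and hence of $(A,B)$. Given $\delta\in(0,\frac12)$, let
\begin{gather*}
\Lambda=\log(N/\delta),\qquad T=1+\lceil3\log_2N\rceil,\qquad n=\lfloor N/(T+3)\rfloor,\\
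\epsilon_1=8\epsilon\sqrt\Lambda,\qquad \theta=2e_\psi+100\Lambda\epsilon_1,\qquad \mu_j=2^{j-1}\epsilon_1/N.
\end{gather*}
If $n<m$, return any portfolio in $\Delta_d^{>0}$. Otherwise, split the data into $T+1$ batches of size $n$ and one of size $2n$, and proceed as follows.

\medskip
\noindent\emph{Stage 1: localization.} Let $\hat f_j$ be the empirical version of $f$ on batch $j$. Starting from $w_0=0$, compute for $j=1,\dots,T$
\begin{equation}\label{eq:loc}
w_j=\argmin_{w\in\cD}\Big\{\hat f_j(w)-\sum_ib_i\log t_i+\theta\|w\|+\sum_{l=1}^j\frac{\mu_l}2\|w-w_{l-1}\|^2\Big\}.
\end{equation}
Write $w^\circ=(t^\circ,\xi^\circ)$ for $w_T$.

\medskip
\noindent\emph{Stage 2: choice of the subspace.} Let $\tilde A$ be $A$ with its first $d$ coordinates clipped to $[-\sqrt n,\sqrt n]$. On batch $T+1$, compute
\[
M=\sum_lA_l\otimes A_l,\qquad \tilde M=\sum_l\tilde A_l\otimes\tilde A_l,\qquad \hat g=\frac1n\sum_l\Big(\frac{A_l}2+B_l\Big).
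\]
Let $\cV$ be the span of the eigenvectors of $\tilde M$ with eigenvalue at least $K^2$, and let $\Pi$ be the orthogonal projection on $\cV$.

\medskip
\noindent\emph{Stage 3: perturbed minimization.} On the last batch, compute $\hat v\in\cV$ by \eqref{eq:pem}, with
\begin{gather*}
a=\Pi A,\qquad c=\langle A,w^\circ\rangle+1-\chi,\qquad \tau^2=\Lambda,\qquad Q=6\Lambda\,\Pi(M+40K^2\Lambda\,\Id)\Pi,\\
\Psi(v)=\big\langle\hat g-(1/t^\circ,0),v\big\rangle+\frac{\theta N^2}2\|v\|^2\ \text{ if }\|v\|\le\frac1{2n},\qquad \Psi(v)=\infty\ \text{ otherwise}.
\end{gather*}
Set $\hat w=(\hat t,\hat\xi)=w^\circ+\hat v$ and return $\hat u=u(\hat t)$.

\medskip
We can now state our main result. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). The portfolio $\hat u$ belongs to $\Delta_d^{>0}$ and, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
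\cE(\hat u)\wedge1\le C\kappa\Big(\log^2(N/\delta)\Big(\frac mN\Big)^{\gamma}+e_\psi\Big).
\end{equation}
The constant $C$ does not depend on $d$, $b$, $p$, $\psi$, $\psi_0$ or the law of $X$.
\end{theorem}

\begin{remark}
For centered Gaussian returns, $\partial_ir_\rho(u)$ is the product of $\rho(\mathcal N(0,1))$, the volatility of asset $i$, and its correlation with the portfolio $u$. If $s_i=\|X_i\|_{L^p}$ with $p<\infty$, then $\kappa$ is proportional to a root mean square of inverse correlations. It stays bounded as $d\to\infty$ if, for example, all pairwise correlations exceed a positive constant. Since $C$ does not depend on $p$, one may take $p=\log N$ for Gaussian or sub-exponential returns. This gives the rate $N^{-1/2}$ up to logarithms.
\end{remark}

\begin{remark}
The algorithm needs no bound on $\|y^\star\|_1$, and the error does not involve $\min_ib_i$. Its main cost is one eigendecomposition and $T+1$ strongly convex programs. It is therefore more expensive than the one-pass scheme of \cite{ACF24}. We have not tried to optimize the constants.
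\end{remark}

\subsubsection{Some examples: Expected Shortfall, deviation measures, spectral measures}

For $\ES_\alpha$ we have $m=1$ and $e_\psi=0$. A budget error $\eta\in(0,1)$ is then reached with
\begin{equation}\label{eq:complexity}
N\approx(\kappa/\eta)^{2p/(p-1)}
\end{equation}
scenarios, up to logarithmic factors. The exponent is $2$ for bounded returns and $4$ for returns with finite variance.

The deviation measures $\min_\xi\E[\alpha(Z-\xi)_++(1-\alpha)(Z-\xi)_-]$ correspond to $\psi=\one_{(\alpha,1)}-(1-\alpha)$. Up to scaling, they include the mean absolute deviation around the median and $\ES_\alpha-\E$. Again $m=1$ and $e_\psi=0$, so \eqref{eq:complexity} suffices. For a finite mixture of Expected Shortfalls, $e_\psi=0$ and \eqref{eq:complexity} is multiplied by $m$.

For a general $\psi$ as in \eqref{eq:rho} and an integer $m$, round $\psi+\beta$ to the nearest multiple of $1/m$. This gives a step spectrum with $m$ equal weights. After moving slightly inwards any level equal to $0$ or $1$, it satisfies $e_\psi\le1/m$. The choice $m=\lceil N^{\gamma/(1+\gamma)}\rceil$ yields
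\begin{equation}\label{eq:spectral}
\cE(\hat u)\wedge1\le C\kappa\log^2(N/\delta)\,N^{-\frac{p-1}{3p-1}}
\end{equation}
with probability at least $1-\delta$.

\section{Lower Bounds}\label{sec:lower}

\subsection{Optimality of the rate}

For ES, the dependence of \eqref{eq:main} on both $N$ and $\kappa$ is optimal up to the logarithmic factor. Two assets are already as difficult as any number of assets. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,1)$, $\psi=\one_{(\alpha,1)}$, $d=2$, $b=(\frac12,\frac12)$ and $s_1=s_2=1$. There is $c_\alpha>0$ with the following property. Let $p\in[2,\infty]$, $N\ge1$ and $\kappa_0\ge40/(1-\alpha)$, and let $\hat u\in\Delta_2^{>0}$ be any estimator, possibly randomized, based on $N$ observations. Then there is a law satisfying (A1)--(A3), with $\kappa\le\kappa_0$, under which
\[
\P\Big(\cE(\hat u)\ge c_\alpha\big(1\wedge\kappa_0N^{-\gamma}\big)\Big)\ge\frac14.
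\]
\end{theorem}

\subsection{Failure of sample average approximation}

Let $\hat u^{\mathrm{SAA}}$ be the normalized minimizer of $\Gamma$ when the law of $X$ is replaced by the empirical law of the $N$ observations. The next example is a bounded one-factor model. It is analyzed in Appendix~\ref{app:saa}.

\begin{proposition}\label{prop:saa}
Let $\psi=\one_{(1/2,1)}$, let $d$ be even, and let $b_i=1/d$. Take
\[
-X_i=1+\tfrac14(-1)^i\phi+\tfrac14V_i,
\]
where $\P(\phi=1)=1-\P(\phi=-1)=2/3$, the $V_i$ are uniform on $[-1,1]$, and all these variables are independent. Then (A1)--(A3) hold with $p=\infty$, $s_i=3/2$ and $\kappa\le6$. For every $N$,
\[
\liminf_{d\to\infty}\P\big(\cE(\hat u^{\mathrm{SAA}})\ge1/12\big)\ge1-e^{-N/18}.
\]
\end{proposition}

In the same model, Theorem~\ref{thm:main} gives an error of order $N^{-1/2}\log^2N$, uniformly in $d$.

\section*{Conclusion}

Up to logarithmic factors, $(\kappa/\eta)^{2p/(p-1)}$ scenarios are necessary and sufficient to meet ES risk budgets within $\eta$ out of sample, at a fixed confidence level. This number depends on the tails of the returns and on the marginal risks at the solution. It depends neither on the number of assets nor on the smoothness of their law.

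Several questions remain. We do not know whether the exponent in \eqref{eq:spectral} is optimal for general spectra, and we have not determined the sharp dependence on $\alpha$ as $\alpha\to1$. Volatility and variantiles are not of the form \eqref{eq:rho} and are not treated here. It would also be useful to control the relative error of each individual risk contribution, and to test the perturbation of Section~\ref{sec:core} numerically.

\appendix
\section{Appendix}\label{sec:app}

We repeatedly use Hoeffding's inequality in Euclidean spaces \cite[Theorem 3.5]{Pin94}. If $Y_1,\dots,Y_{n'}$ are independent and centered, with $\|Y_l\|\le L$, then
\begin{equation}\label{eq:hoeff}
\P\Big(\Big\|\sum_lY_l\Big\|>L\sqrt{2n'\Lambda}\Big)\le2e^{-\Lambda}.
\end{equation}

\subsection{The perturbed minimizer: proof of Proposition \ref{prop:core}}\label{app:core}

\noindent\emph{Step 1: A coupling.}
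By Lemma~\ref{lem:deconv}, there are i.i.d.\ triples $(D_l,W_l,g_l)_{l\le2n}$, independent of the observations and of $I$, with the following properties: $D_l\sim\nu_\tau$; $W_l$ is uniform on $(-\frac12,\frac12)$ and independent of $D_l$; $g_l\sim\mathcal N(0,\tau^2)$; and $\P(g_l\ne D_l+W_l)\le2e^{-2\pi^2\tau^2}$.

Let $\Omega_0=\{\tau^2\sum_{l\le2n}a_l\otimes a_l\preceq Q\}$. On $\Omega_0$, use independent randomness to draw $\zeta'\sim\mathcal N(0,Q-\tau^2\sum_{l\le2n}a_l\otimes a_l)$, and set
\[
\zeta=\zeta'+\sum_{l\notin I}g_la_l+\sum_{l\in I}D_la_l.
\]
Outside $\Omega_0$, set $\zeta'=0$ and draw $\zeta$ as in Section~\ref{sec:core}.

Condition on $I$ and on all the observations. On $\Omega_0$, the vector $\zeta'+\sum_{l\notin I}g_la_l$ has law $\mathcal N(0,Q_I)$ and is independent of $(D_l)_{l\in I}$. So, in all cases, $\zeta$ has the conditional law prescribed in Section~\ref{sec:core}. That law depends only on $I$ and $(z_l)_{l\in I}$. Consequently,
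\begin{equation}\label{eq:ghost}
\text{given }(I,\hat v),\text{ the }(z_l)_{l\notin I}\text{ are independent copies of }z.
\end{equation}

Define $v^I$, $\lambda^I$ and $\sigma(I)$ through \eqref{eq:ideal}, with
\[
\Phi(v)=n\Psi(v)+\Big\langle\zeta'+\sum_{l\le2n}D_la_l,\ v\Big\rangle.
\]
Note that $\Phi$ does not depend on $I$. Let $\Omega=\Omega_0\cap\{g_l=D_l+W_l\text{ for all }l\}$, so that $\P(\Omega^c)\le\P(\Omega_0^c)+4ne^{-2\pi^2\tau^2}$. On $\Omega$, the objectives in \eqref{eq:pem} and \eqref{eq:ideal} differ by a constant. Hence $\hat v=v^I$ and $-\sum_{l\in I}\lambda_l^Ia_l-\zeta\in n\,\partial\Psi(\hat v)$. It remains to bound, on $\Omega$, the norm of
\[
S=nH(\hat v)-\sum_{l\in I}\lambda_l^Ia_l-\zeta.
\]

\noindent\emph{Step 2: A decomposition.}
On $\Omega$ we have $S=S_1+S_2-S_3+S_4+S_5-S_6$, where
\begin{align*}
S_1&=(|I|-n)H(\hat v), & S_2&=\sum_{l\notin I}\Big(H(\hat v)-\tfrac12a_l\sgn z_l(\hat v)\Big),\\
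S_3&=\tfrac12\sum_{l\le2n}\sigma_l(I)a_l, & S_4&=\sum_{l\in I}\Big(\tfrac12\sigma_l(I)-\lambda_l^I\Big)a_l,\\
S_5&=\sum_{l\in I}W_la_l, & S_6&=\zeta'+\sum_{l\le2n}g_la_l.
\end{align*}
Indeed, $\zeta=S_6-S_5$, and $\sgn z_l(\hat v)=-\sigma_l(I)$ for $l\notin I$.

\medskip
\noindent\emph{Step 3: Bounds on the six terms.}
We show that each of $S_1,\dots,S_5$ has norm at most $CK\sqrt{n\Lambda}$ on $\Omega$, except with probability $2e^{-\Lambda}$.

For $S_1$, apply \eqref{eq:hoeff} to the binomial variable $|I|$ and use $\|H\|\le K/2$. For $S_2$, apply \eqref{eq:hoeff} conditionally on $(I,\hat v)$, using \eqref{eq:ghost}. For $S_5$, apply it conditionally on $I$ and the observations.

For $S_4$, condition on $I$, the observations, $\zeta'$, $(D_l)_{l\le2n}$ and $(W_l)_{l\notin I}$. This determines $\lambda^I$, while the $(W_l)_{l\in I}$ remain independent and uniform. For $|\lambda|\le\frac12$ we have $\E[\frac12\sgn(\lambda-W_l)]=\lambda$. So \eqref{eq:hoeff} applies.

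For $S_3$, the same conditioning shows that $\lambda_l^I\ne W_l$ a.s.\ for $l\in I$. By \eqref{eq:ghost} and \eqref{eq:coreass}, $z_l(\hat v)\ne0$ a.s.\ for $l\notin I$. Hence $I$ is a.s.\ regular on $\Omega$. Now condition on the observations, $\zeta'$ and all the triples. The set $I$ remains uniform, and the map $\sigma(\cdot)$ is fixed. By Lemma~\ref{lem:signs}, for every $\mathcal B\subset\{-1,1\}^{2n}$, the conditional probability that $I$ is regular and $\sigma(I)\in\mathcal B$ is at most $2^{-2n}|\mathcal B|$. We take
\[
\mathcal B=\Big\{\sigma:\ \Big\|\sum_l\sigma_la_l\Big\|>2K\sqrt{n\Lambda}\Big\},
\]
for which $2^{-2n}|\mathcal B|\le2e^{-\Lambda}$ by \eqref{eq:hoeff}.

Finally, given observations in $\Omega_0$, the vector $S_6$ has law $\mathcal N(0,Q)$. By Gaussian concentration, $\|S_6\|\le(1+\sqrt{2\Lambda})\sqrt{\tr Q}$, except with probability $e^{-\Lambda}$. A union bound ends the proof. \qed

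\subsection{Proof of Proposition \ref{prop:frame}}\label{app:frame}

\noindent\emph{Step 1: Comparison of the gradients.}
By Jensen's inequality and (A2), $\|x\|$ has $L^p$ norm at most one. Therefore
\begin{equation}\label{eq:trunc}
R\,\P(\chi=0)\le\E[(1-\chi)\|x\|]\le\epsilon.
\end{equation}
Here we used $R^{1-p}=\epsilon$ if $p<\infty$, and $\chi=1$ a.s.\ if $p=\infty$.

Fix $w=(t,\xi)$ with $t>0$. Let $Z=\langle t,x\rangle$, and let $U=U_y$ for the position $y$ represented by $t$. Put $q(t)=\E[x\psi(U)]$, so that $q_i(t)=\partial_ir_\rho(y)/s_i$. The two components of $\nabla f(w)$ are
\begin{align*}
\nabla_tf&=\E\Big[\chi x\Big(\sum_j\omega_j\one\{Z>R\xi_j\}-\beta\Big)\Big],\\
(\nabla_\xi f)_j&=R\big(1-\alpha_j-\P(\chi=1,\,Z>R\xi_j)\big).
\end{align*}
In particular $(\nabla_tf)_i\le\E|x_i|\le1$, which proves (i). Next,
\begin{align*}
q(t)-\nabla_tf={}&\E[x(\psi-\psi_0)(U)]+\E[(1-\chi)x\psi_0(U)]\\
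&+\sum_j\omega_j\E\big[\chi x\big(\one\{U>\alpha_j\}-\one\{Z>R\xi_j\}\big)\big].
\end{align*}
The first term has norm at most $e_\psi$ by Cauchy--Schwarz, and the second at most $\epsilon$. The events $\{U>\alpha_j\}$ and $\{Z>R\xi_j\}$ are nested up to null sets. So the $j$-th expectation in the last sum has norm at most
\[
R\,|1-\alpha_j-\P(Z>R\xi_j)|\le|(\nabla_\xi f)_j|+\epsilon.
\]
We conclude that
\begin{equation}\label{eq:compare}
\|q(t)-\nabla_tf(w)\|\le e_\psi+2\epsilon+\|\nabla_\xi f(w)\|.
\end{equation}

\noindent\emph{Step 2: Proof of (ii).}
Let $t^\star$ represent $y^\star$. By Theorem~\ref{thm:exist}, $q(t^\star)=1/t^\star$. Hence $t^\star\ge1$ and $\|t^\star\|=\kappa$. Take $t=t^\star$ above, and let $\xi_j^\star$ be $\VaR_{\alpha_j}(Z)/R$ clipped to $[-\kappa,\kappa]$. Then $w^\star=(t^\star,\xi^\star)$ has norm at most $\sqrt2\,\kappa$.

On $\{\chi=1\}$ we have $|Z|\le R\kappa$, so the events $\{Z>R\xi_j^\star\}$ and $\{U>\alpha_j\}$ coincide there a.s. By \eqref{eq:trunc}, $\|\nabla_\xi f(w^\star)\|\le\epsilon$. Together with \eqref{eq:compare}, this gives $\|G(w^\star)\|\le e_\psi+4\epsilon$.

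\medskip
\noindent\emph{Step 3: Proof of (iii).}
Let $\eta=\|t\|\,\|q(t)-1/t\|$. By \eqref{eq:compare}, $\eta\le\|t\|(e_\psi+2\epsilon+2\|G(w)\|)$. It suffices to show that $\cE(u(t))\le4\eta$ when $\eta\le\frac12$. The risk contributions of $y$ are $b_it_iq_i(t)$, and Cauchy--Schwarz gives $\sum_i|b_it_iq_i(t)-b_i|\le\eta$. Their sum $r_\rho(y)$ thus lies in $[1-\eta,1+\eta]$. It follows that $\cE(u(t))\le2\eta/(1-\eta)\le4\eta$. \qed

\subsection{Error of the algorithm: proof of Theorem \ref{thm:main}}\label{app:main}

We need a standard dimension-free comparison of second moments.

\begin{lemma}\label{lem:matrix}
Let $Y_1,\dots,Y_{n'}$ be i.i.d., with $n'\le N$ and $\|Y_l\|\le K$. Let $\Lambda\ge1\vee\log N$, and put
\[
\Sigma=n'\,\E[Y_1\otimes Y_1]+40K^2\Lambda\,\Id,\qquad \hat\Sigma=\sum_lY_l\otimes Y_l+40K^2\Lambda\,\Id.
\]
Then $\frac12\Sigma\preceq\hat\Sigma\preceq\frac32\Sigma$ with probability at least $1-16e^{-\Lambda}$.
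\end{lemma}

\begin{proof}
We use \cite[Theorem 7.7.1]{Tro15}, which states the following. Let $E_l$ be independent centered symmetric matrices with $\lambda_{\max}(E_l)\le L$ and $\sum_l\E E_l^2\preceq V$. Then, for $s\ge\|V\|^{1/2}+L/3$,
\[
\P\Big(\lambda_{\max}\Big(\sum_lE_l\Big)\ge s\Big)\le\frac{4\tr V}{\|V\|}\exp\Big(-\frac{s^2/2}{\|V\|+Ls/3}\Big).
\]
Let $Y_l'=\Sigma^{-1/2}Y_l$, so that $\|Y_l'\|^2\le L:=1/(40\Lambda)$. Take $E_l=\pm(Y_l'\otimes Y_l'-\E[Y_l'\otimes Y_l'])$, and let $V$ be the sum of $Ln'\,\E[Y_1'\otimes Y_1']$ and $L$ times a rank-one orthogonal projection. Then $L\le\|V\|\le2L$ and $\tr V\le n'L^2+L\le2NL$. With $s=\frac12$, each sign contributes at most $8Ne^{-3/(52L)}\le8Ne^{-2\Lambda}\le8e^{-\Lambda}$.
\end{proof}

\noindent\emph{Step 1: The weights are positive.}
Since $\tr\tilde M\le nK^2$, we have $\dim\cV\le n$. Any $v\in\cV$ can be written $v=\sum_lc_l\tilde A_l$ with $c_l=\langle\tilde A_l,\tilde M^{-1}v\rangle$, the inverse being taken on $\cV$. Then $\sum_lc_l^2=\langle v,\tilde M^{-1}v\rangle\le\|v\|^2$, because $K\ge1$. By clipping and Cauchy--Schwarz,
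\begin{equation}\label{eq:flat}
\max_{i\le d}|v_i|\le n\|v\|,\qquad v\in\cV.
\end{equation}
As $t^\circ\ge1$, the first $d$ coordinates of $w^\circ+v$ are at least $\frac12$ whenever $\Psi(v)<\infty$. In particular $\hat t\ge\frac12$ and $\hat u\in\Delta_d^{>0}$.

To prove \eqref{eq:main}, we may assume that its right-hand side is less than one. With $C$ large enough, this ensures that $m\le n$, that $\sqrt2\,\kappa\le N$, and that $N$ exceeds any prescribed universal constant. In particular $T\le7\Lambda$, and therefore
\begin{equation}\label{eq:theta}
e_\psi+4\epsilon+6T\epsilon_1\le\theta/2,\qquad \mu_1\|w^\star\|\le\epsilon_1,\qquad \epsilon_1/\mu_T\le N^{-2}\le\theta.
\end{equation}

\noindent\emph{Step 2: Localization.}
We show that, with probability at least $1-2Te^{-\Lambda}$, there is a point $\bar w=(\bar t,\bar\xi)\in\cD$ such that
\begin{equation}\label{eq:near}
\|\bar w-w^\circ\|\le N^{-2},\qquad \|\bar w\|\le3\|w^\star\|,\qquad \|G(\bar w)\|\le2\theta.
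\end{equation}
Let $F_0(w)=f(w)-\sum_ib_i\log t_i+\theta\|w\|$ on $\cD$, and $F_0=\infty$ elsewhere. Let $F_j=F_{j-1}+\frac{\mu_j}2\|\cdot-w_{j-1}\|^2$, let $\bar w_j$ be its minimizer, and put $\bar w=\bar w_T$.

The point $\bar w_j$ is independent of batch $j$. By \eqref{eq:hoeff}, $\|\nabla\hat f_j(\bar w_j)-\nabla f(\bar w_j)\|\le4K\sqrt{2\Lambda/n}=\epsilon_1$, except with probability $2e^{-\Lambda}$. This difference of gradients is a subgradient at $\bar w_j$ of the constrained objective \eqref{eq:loc}, which is $\mu_j$-strongly convex. Hence $\|w_j-\bar w_j\|\le\epsilon_1/\mu_j$. We assume this for all $j\le T$. The first claim in \eqref{eq:near} follows.

The proximal map of $F_j/\mu_{j+1}$ is nonexpansive, fixes $\bar w_j$, and sends $w_j$ to $\bar w_{j+1}$. Thus $\|\bar w_{j+1}-\bar w_j\|\le\epsilon_1/\mu_j$. Summing a geometric series gives
\begin{equation}\label{eq:geom}
\|\bar w-\bar w_j\|\le2\epsilon_1/\mu_j,\qquad \|\bar w-w_j\|\le3\epsilon_1/\mu_j,\qquad 1\le j\le T.
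\end{equation}

We next observe that
\begin{equation}\label{eq:norm}
F_0(w)\le F_0(w^\star)+6T\epsilon_1\|w-w^\star\|\quad\Longrightarrow\quad\|w\|\le3\|w^\star\|.
\end{equation}
Indeed, by convexity, $F_0(w)-F_0(w^\star)\ge\theta(\|w\|-\|w^\star\|)-\|G(w^\star)\|\,\|w-w^\star\|$. With Proposition~\ref{prop:frame}(ii) and \eqref{eq:theta}, the hypothesis then gives $\|w\|-\|w^\star\|\le\frac12(\|w\|+\|w^\star\|)$.

Since $F_1(\bar w_1)\le F_1(w^\star)$ and $w_0=0$, either $\|\bar w_1\|\le\|w^\star\|$ or $F_0(\bar w_1)\le F_0(w^\star)$. In both cases $\|\bar w_1\|\le3\|w^\star\|$. By \eqref{eq:theta} and \eqref{eq:geom}, $\mu_1\|\bar w\|\le5\epsilon_1$. Optimality of $\bar w$ and \eqref{eq:geom} now give
\[
h:=-\sum_{j=1}^T\mu_j(\bar w-w_{j-1})\in\partial F_0(\bar w),\qquad \|h\|\le6T\epsilon_1.
\]
The second claim in \eqref{eq:near} follows from \eqref{eq:norm}.

Finally, $h=G(\bar w)+\theta\bar w/\|\bar w\|+h'$, where $h'$ is normal to $\cD$ at $\bar w$. The vector $h'$ is nonpositive and supported on $\{i:\bar t_i=1\}$. On that set $G_i(\bar w)\le0$, by Proposition~\ref{prop:frame}(i). Therefore $\|G(\bar w)\|\le\|G(\bar w)+h'\|\le2\theta$.

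\medskip
\noindent\emph{Step 3: The subspace.}
Apply Lemma~\ref{lem:matrix} to $A$ and to $\tilde A$ on batch $T+1$, and \eqref{eq:hoeff} to $\hat g$. Except with probability $34e^{-\Lambda}$, both matrix comparisons hold and
\begin{equation}\label{eq:lin}
\|\hat g-\E[A/2+B]\|\le\epsilon_1.
\end{equation}
For a unit vector $v\perp\cV$, we then have $n\,\E\langle\tilde A,v\rangle^2\le2(K^2+40K^2\Lambda)$, so that $\E\langle\tilde A,v\rangle^2\le164\,\epsilon^2\Lambda$. Moreover $\E|A_i-\tilde A_i|\le\E[x_i^2]/\sqrt n\le\epsilon$ for $i\le d$. It follows that
\begin{equation}\label{eq:perp}
\big\|(\Id-\Pi)\,\E[A\phi]\big\|\le14\,\epsilon\sqrt\Lambda\le\theta\qquad\text{for every function $\phi$ of $A$ with }|\phi|\le1.
\end{equation}
Here $A$ is a fresh copy, and the data are held fixed.

\medskip
\noindent\emph{Step 4: The perturbed minimizer.}
Condition on the first $T+1$ batches, and suppose that the events of Steps 2 and 3 hold. In Stage 3, $z(v)=\langle A,w^\circ+v\rangle$ if $\chi=1$, and $z(v)=1$ if $\chi=0$. By Step 1 and (A1), condition \eqref{eq:coreass} holds, and
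\[
H(v)=\Pi\big(\nabla f(w^\circ+v)-\E[A/2+B]\big)\qquad\text{whenever }\Psi(v)<\infty.
\]
By Lemma~\ref{lem:matrix}, except with probability $16e^{-\Lambda}$, the last batch satisfies
\[
\sum_{l\le2n}A_l\otimes A_l\preceq3\big(n\,\E[A\otimes A]+40K^2\Lambda\,\Id\big)\preceq6\big(M+40K^2\Lambda\,\Id\big).
\]
This implies $\tau^2\sum_{l\le2n}a_l\otimes a_l\preceq Q$. Since $\dim\cV\le n$, we also have $\tr Q\le246\,nK^2\Lambda^2$.

The bound of Proposition~\ref{prop:core} is therefore at most $C\epsilon\Lambda^{3/2}\le C\theta$, and it fails with probability at most $Ce^{-\Lambda}$. When it holds, \eqref{eq:lin} gives
\begin{equation}\label{eq:kkt}
\big\|\Pi\big(\nabla f(\hat w)-(1/t^\circ,0)\big)+\mu\hat v\big\|\le C\theta
\end{equation}
for some $\mu\ge\theta N^2$. The excess $\mu-\theta N^2$ is the multiplier of the ball constraint, and vanishes if $\|\hat v\|<1/(2n)$.

\medskip
\noindent\emph{Step 5: Conclusion.}
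Let $g=\nabla f(\hat w)-\nabla f(\bar w)$. This vector has the form $\E[A\phi]$ with $|\phi|\le1$, so \eqref{eq:perp} applies to it. Since $\bar t\ge1$ and $t^\circ\ge1$, \eqref{eq:near} gives $\|\nabla f(\bar w)-(1/t^\circ,0)\|\le3\theta$. Combining these facts with \eqref{eq:kkt}, we obtain
\[
\|g+\mu\hat v\|\le C_1\theta
\]
for a universal constant $C_1$. Write $\hat v=(\hat w-\bar w)+(\bar w-w^\circ)$. By monotonicity of $\nabla f$,
\[
0\le\langle g,\hat w-\bar w\rangle\le\big(C_1\theta+\mu N^{-2}\big)\|\hat w-\bar w\|-\mu\|\hat w-\bar w\|^2.
\]
Hence $\|\hat w-\bar w\|\le(C_1+1)N^{-2}$ and $\|\hat v\|\le(C_1+2)N^{-2}<1/(2n)$. The constraint is thus inactive, $\mu=\theta N^2$, and $\|g\|\le(2C_1+2)\theta$.

Using $\hat t\ge\frac12$, $\bar t\ge1$ and \eqref{eq:near}, we find
\[
\|G(\hat w)\|\le\|G(\bar w)\|+\|g\|+2\|\hat w-\bar w\|\le C\theta,\qquad \|\hat t\|\le3\sqrt2\,\kappa+1\le6\kappa.
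\]
Proposition~\ref{prop:frame}(iii) yields $\cE(\hat u)\wedge1\le C\kappa\theta$. Now $\theta=2e_\psi+800\Lambda^{3/2}\epsilon$. Since $N/n\le C\Lambda$ and $\gamma\le\frac12$, we have $\epsilon\le C\sqrt\Lambda\,(m/N)^\gamma$. This proves \eqref{eq:main}. The total failure probability is at most $(2T+C)e^{-\Lambda}=(2T+C)\delta/N\le\delta$. \qed

\subsection{The minimax lower bound: proof of Theorem \ref{thm:lower}}\label{app:lower}

\noindent\emph{Step 1: Two laws.}
Put $\bar\alpha=1-\alpha$ and
\[
z=\frac2{\bar\alpha\kappa_0}\le\frac1{20},\qquad \varrho=\frac{\alpha\wedge\bar\alpha}{2\sqrt N},\qquad h=\frac14\big(\varrho^{1-1/p}\wedge\bar\alpha z\big).
\]
Let $-X=(Y+V,\,Y-V)$. Under each of two laws $P_+$ and $P_-$, the pair $(Y,V)$ is a mixture of the uniform laws on three rectangles:
\[
\begin{array}{l|cc|cc}
 & Y & V & \text{mass under }P_+ & \text{mass under }P_-\\ \hline
\text{low} & [z,2z] & [-h/2,-h/4] & \alpha-\varrho & \alpha\\
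\text{middle} & [4z,5z] & [h/\varrho,2h/\varrho] & \varrho & \varrho\\
\text{high} & [7z,8z] & [-h/2,-h/4] & \bar\alpha & \bar\alpha-\varrho
\end{array}
\]
Both laws have densities, and $\|X_i\|_{L^p}\le8z+h/2+2h\varrho^{1/p-1}\le1$. So (A1) and (A2) hold.

The portfolio $u=(\frac{1+v}2,\frac{1-v}2)$, with $|v|<1$, has loss $Y+vV$. Let $\mathcal T$ be the event that this loss exceeds its $\alpha$-quantile. Put $\bar Y=\E[Y\one_{\mathcal T}]$ and $\bar V=\E[V\one_{\mathcal T}]$. Then $\nabla r_\rho(u)=(\bar Y+\bar V,\bar Y-\bar V)$, with $\bar\alpha z\le\bar Y\le8\bar\alpha z$ and $|\bar V|\le2h\le\bar\alpha z/2$. Both marginal risks are thus at least $\bar\alpha z/2=1/\kappa_0$. This gives (A3) and $\kappa\le\kappa_0$. Moreover,
\[
\cE(u)=\frac{|v\bar Y+\bar V|}{\bar Y+v\bar V}.
\]

\noindent\emph{Step 2: No portfolio is accurate under both laws.}
Under $P_+$ with $v\le0$, the event $\mathcal T$ is the high rectangle, and $\bar V\le-\bar\alpha h/4$. Under $P_-$ with $v\ge0$, it is the union of the middle and high rectangles, and $\bar V\ge h/2$. In both cases $v\bar V\ge0$ and $|\bar V|\ge\bar\alpha h/4$. Hence
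\[
\cE(u)\ge\frac{|\bar V|}{\bar Y+|\bar V|}\ge\frac h{33z}\ge c_\alpha\big(1\wedge\kappa_0N^{-\gamma}\big).
\]

\noindent\emph{Step 3: The laws cannot be distinguished.}
We have
\[
\mathrm{KL}(P_-\|P_+)\le\chi^2(P_-\|P_+)=\frac{\varrho^2}{\bar\alpha}+\frac{\varrho^2}{\alpha-\varrho}\le\frac3{8N}.
\]
By Pinsker's inequality, the laws of the two samples are at total variation distance less than $\frac12$. With $\hat v=\hat u_1-\hat u_2$, it follows that $P_+(\hat v\le0)+P_-(\hat v\ge0)\ge\frac12$. One of these probabilities is at least $\frac14$, and Step 2 applies to the corresponding law. \qed

\subsection{Proof of Proposition \ref{prop:saa}}\label{app:saa}

The losses $L_i=-X_i$ have a joint density and lie in $[\frac12,\frac32]$. Hence $\partial_ir_\rho\ge\frac14$, which gives the assumptions and $\kappa\le6$. Since scaling does not matter, we work with $\ES_{1/2}$ itself.

We realize all dimensions on one probability space and condition on the observed factors $\phi_1,\dots,\phi_N$. Let $N_\pm$ be the number of these equal to $\pm1$. By Hoeffding's inequality, $N_+>N_-$ with probability at least $1-e^{-N/18}$. We show that on this event, almost surely, $\liminf_d\cE(\hat u^{\mathrm{SAA}})>1/12$. Fatou's lemma then gives the result.

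\medskip
\noindent\emph{Step 1: The dual problem.}
Let $\mathcal P=\{\lambda\in\Delta_N:\lambda_l\le2/N\}$. The empirical ES of $y$ is $\max_{\lambda\in\mathcal P}\sum_l\lambda_l\,y\cdot L^l$, where $L^l$ is the $l$-th scenario. The empirical minimizer therefore satisfies
\[
\hat y_i=\Big(d\sum_l\hat\lambda_lL_i^l\Big)^{-1},
\]
where $\hat\lambda$ attains this maximum for $y=\hat y$. The latter property is the first-order condition for $\hat\lambda$ to maximize $\frac1d\sum_i\log(\sum_l\lambda_lL_i^l)$ over $\mathcal P$.

As $d\to\infty$, these functions are equi-Lipschitz. By the law of large numbers, they converge a.s.\ and uniformly to
\[
\mathcal G(\lambda)=\E\log\Big(1+\frac\varsigma4\sum_l\lambda_l\phi_l+\frac14\sum_l\lambda_lV^l\Big).
\]
Here $\varsigma$ is a fair sign, the $V^l$ are uniform on $[-1,1]$, and all are independent. The function $\mathcal G$ is strictly concave, so $\hat\lambda$ converges a.s.\ to its unique maximizer $\lambda^\circ$ on $\mathcal P$.

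\medskip
\noindent\emph{Step 2: The limit is unbalanced.}
We claim that $v^\circ=\sum_l\lambda_l^\circ\phi_l$ is positive. This is clear if $N_-=0$. Otherwise, by symmetry, $\lambda^\circ$ lies on the segment given by $\lambda_l(v)=(1\pm v)/(2N_\pm)$ for $\phi_l=\pm1$, with $v\in[-1,1]$. On this segment $\sum_l\lambda_l(v)\phi_l=v$. The uniform weights, which belong to $\mathcal P$, correspond to $v_1=(N_+-N_-)/N>0$.

Let $g(v)=\mathcal G(\lambda(v))$, and let $g_0$ be the same function with the term in $\varsigma$ removed. By symmetry and strict concavity, $g_0$ is maximal at $v_1$, so $g_0'(0)>0$. Since $\E\varsigma=0$, we have $g'(0)=g_0'(0)>0$. By concavity, $g'>0$ on $[-1,0]$. Hence $v^\circ>0$.

\medskip
\noindent\emph{Step 3: The true risk shares.}
The total positions in the even and in the odd assets converge a.s.\ to $Y_+$ and $Y_-$ respectively, where
\[
Y_\pm=\frac12\,\E\Big[\Big(1\pm\frac{v^\circ}4+\frac14\sum_l\lambda_l^\circ V^l\Big)^{-1}\Big].
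\]
By Step 2, $Y_+<Y_-$. Since $\hat y_i\le2/d$, the losses of the two groups in a new scenario converge in $L^2$ to $Y_\pm(1\pm\phi/4)$. The limiting total loss is strictly larger when $\phi=-1$. So the tail event, of probability $\frac12$, asymptotically contains $\{\phi=-1\}$, of probability $\frac13$. The conditional mean of $\phi$ on the tail therefore tends to $-\frac13$.

The risk share of the even assets thus tends to $11Y_+/(11Y_++13Y_-)<11/24$, whereas their budget is $\frac12$. We conclude that $\liminf_d\cE(\hat u^{\mathrm{SAA}})>2(\frac12-\frac{11}{24})=\frac1{12}$. \qed

\end{document}
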